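# Safe Loads for Coach Reservation with Group Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A railway company that seats each group in a single coach may have to reject a request even though every leg of its itinerary has free seats. We study the *safe load*, the largest number of passengers per leg below which no rejection can be forced. The train has $m\ge2$ coaches of capacity $\omega$, the line has $d$ legs, and groups have at most $g=\delta\omega$ members. For deterministic policies that assign coaches immediately, the safe load is exactly $(m+1)\omega/2$ when $\omega$ is even, $g=1$, and $d$ is sufficiently large. Groups lower this value by at most $(m-1)(g-1)$. We also determine the dependence on the length of the line: for fixed $m$, $d\ge63$, and $\delta\le1/8$, the fraction of capacity that cannot be guaranteed is
$$\Theta\Big(\min\Big\{1,\sqrt{\delta\ln(1+\delta d^4)}\Big\}\Big).$$
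If assignments may be delayed, this fraction is $O(\delta\ln(2/\delta))$ for all $m$ and $d$.

## 1 Introduction

This article asks how full a train can be before a fair reservation policy must turn a request away. The setting is the coach reservation problem (CRP) of Cardonha and Raghunathan (2024), in which each accepted group occupies one coach for its whole itinerary.

Those authors consider two fairness rules. Under *first-come, first-serviced* (FCFS), coaches are assigned immediately, and a request must be accepted if some coach has room. Under *strict* FCFS (SFCFS), assignments can be revised, and a request must be accepted if it can be seated together with those accepted before. In their experiments, the two rules yield almost the same revenue.

Their analysis and their preprocessing rely on a *safe assignment* condition (their Remark 1). It states that any request can be seated while no leg is more than a fraction $1-\delta$ full. This condition fails already with two legs, because different coaches can be full on different legs (Example 1).

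We ask what the correct threshold is when the policy is designed to make it as large as possible. We call this threshold the safe load. It is the number of tickets per leg that a company can sell without inspecting individual coaches. Unlike the revenue in those experiments, it separates the two fairness rules.

### 1.1 Technical Background and Challenges

Under FCFS, the problem is a form of online interval coloring. With one seat per coach, Kierstead and Trotter (1981) show that load $L$ requires exactly $3L-2$ coaches. For small groups, their algorithm guarantees about half of the capacity. The lower bounds we know for weighted intervals use requests that fill a large part of a coach, so they do not show whether one half can be improved.

A policy can also try to keep the coaches balanced on every leg. Consider two coaches, individual requests, and load $T$. Classical results on balancing games give imbalance $O(d^2)$ and $O(\sqrt{T\ln d})$ (Bárány 1979; Spencer 1977). The first bound is tight when $T$ is unlimited. For limited $T$, the lower bounds we know are $\Omega(\min\{T,\ln d\})$, from Antoniadis et al. (2011), and $\Omega(\min\{T^{1/3},d\})$, from the carpool problem (Ajtai et al. 1998).

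Closing this gap would not by itself answer our question, because imbalance need not waste seats. A policy might, for instance, fill one coach at a time.

Under SFCFS, the difficulty comes from unequal group sizes. Intervals of equal size can be spread evenly over the coaches (de Werra 1971; Antoniadis et al. 2011). Treating each size separately loses $O(g^2)$ seats per coach. Grouping the sizes geometrically, as in Chekuri et al. (2007), loses a fraction $O(\sqrt\delta)$. This is the best earlier bound we know that depends on $\delta$ alone.

### 1.2 Contributions of this work

We first show that, on sufficiently long lines, no FCFS policy can guarantee more than the largest coach plus half of each other coach (Theorem 1). This is exact for individual requests and even capacities. Consequently, online interval coloring with a fixed even number of overlapping intervals allowed per color has optimal deterministic competitive ratio 2.

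We then determine the loss up to constant factors for a fixed number of coaches, $d\ge63$, and $\delta\le1/8$ (Theorem 2). The lower bound shows that a policy with a large safe load cannot tolerate imbalance. The proof also gives the order of the deterministic online discrepancy of intervals (Corollary 2).

Finally, we show that the safe assignment condition becomes true under SFCFS once $\delta$ is replaced by $O(\delta\ln(2/\delta))$ (Theorem 3). As a bound in terms of $\delta$, this is optimal up to the logarithm.

## 2 Literature Review

Boyar and Larsen (1999) introduce fair online seat reservation and measure the fraction of requests accepted when all of them could have been seated offline. Boyar et al. (2004) allow seat changes, and Frederiksen and Larsen (2003) postpone the seat assignment. Zhu et al. (2023) and Hu and Wu (2025) maximize expected revenue under immediate assignment. These articles assign individual seats. We consider coaches and require that no request be rejected.

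Adamy and Erlebach (2003) introduce online interval coloring with bandwidths. Narayanaswamy (2004) and Azar et al. (2006) adapt the Kierstead–Trotter algorithm to it, and the policy of Section 4.1 is of this known kind. Epstein and Levy (2005) and Mikos (2017) prove lower bounds that use large bandwidths. Our adversary in Section 4.2 follows the recursive pattern of Kierstead and Trotter, with a different invariant.

For the carpool problem, Bansal et al. (2026) prove that the cube-root lower bound is tight. Corollary 2 shows that intervals behave differently. Our proof uses the idea, standard in balancing games, of presenting a vector orthogonal to a supporting direction. Our policy uses a regularized maximum as its potential (Cesa-Bianchi and Lugosi 2006), with entropies at several scales as in Bubeck et al. (2018). We add to it one piecewise linear term per itinerary.

The offline argument uses iterated rounding in the manner of Bohus (1990) and the recursive splitting of Doerr and Srivastav (2003). Its new step removes the dependence on the number of requests.

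## 3 Problem Description and Notation

The legs are $1,\dots,d$ and the coaches are $1,\dots,m$, with $m\ge2$. Each coach has $\omega$ seats, except in Section 4, where capacities may differ. A request $r$ has an itinerary $I(r)$, which is an interval of legs, and a size $n(r)\in\{1,\dots,g\}$. Every such itinerary and size may occur. We assume $g\le\omega$ and write $\delta=g/\omega$.

The *load* $Y(l)$ of a family of requests on leg $l$ is the total size of those that contain $l$. The load of the family is $\max_lY(l)$. We write $y_c(l)$ for the part of $Y(l)$ assigned to coach $c$. An assignment is *feasible* if no $y_c(l)$ exceeds the capacity of $c$.

### 3.1 Fairness Constraints and Safe Loads

Policies are deterministic unless stated otherwise, and they know $d$, $g$, and the capacities. An integer $L$ is *safe* for a policy if the policy accepts every request of every sequence of load at most $L$. Given such a policy and such an $L$, a state is *reachable* if it results from a sequence of load at most $L$.

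Let $S_{\mathrm{FCFS}}$ be the largest integer that is safe for some FCFS policy. Let $S_{\mathrm{SFCFS}}$ be the corresponding value under SFCFS, that is, the largest $L$ such that every family of load at most $L$ has a feasible assignment. Then
$$\omega\le S_{\mathrm{FCFS}}\le S_{\mathrm{SFCFS}}\le m\omega.$$

**Example 1 (An unsafe assignment).** Let $m=d=2$, $g=1$, and $\omega\ge2$. Assign $\omega$ requests for leg 1 to coach 1, and $\omega$ requests for leg 2 to coach 2. The load is $\omega\le(1-\delta)m\omega$, but a request for both legs cannot be seated.

We describe policies through *rules*, which name a coach without checking its capacity. A rule becomes an FCFS policy by falling back on any coach with room when necessary. If the rule is feasible on all sequences of load at most $L$, then $L$ is safe.

We use the following standard observation twice.

**Lemma 1 (Light legs).** *If every request of a family contains a leg on which the family has load at most $A$, then the family has load at most $2A$.*

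*Proof.* Call these legs light. A request containing $l$ also contains the nearest light leg at or before $l$, or the nearest one at or after $l$. ∎

## 4 CRP-FCFS on Long Lines

In this section, the capacities are $\omega_1\ge\dots\ge\omega_m\ge g$, and $\Omega$ is their sum.

### 4.1 The Level Policy

Set $t_1=\omega_1$ and $t_c=t_{c-1}+(\lfloor\omega_c/2\rfloor-g+1)^+$ for $c\ge2$. The rule assigns $r$ to the smallest $c$ such that
$$y_1(l)+\dots+y_c(l)+n(r)\le t_c\qquad\text{for all }l\in I(r).$$

**Lemma 2 (Levels).** *The load $t_m$ is safe.*

*Proof.* At load at most $t_m$, a suitable $c$ always exists, and coach 1 is never overloaded.

Suppose $r$ goes to $c\ge2$, which requires $t_c>t_{c-1}$. On some leg $l\in I(r)$, coaches $1,\dots,c-1$ carry at least $t_{c-1}-g+1$ passengers from then on. Every assignment to $c$ that uses $l$ leaves at most $t_c$ passengers there in coaches $1,\dots,c$. Hence, at all times,
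$$y_c(l)\le t_c-t_{c-1}+g-1=\lfloor\omega_c/2\rfloor.$$
Now apply Lemma 1 to the requests in coach $c$. ∎

### 4.2 A Matching Adversary

**Lemma 3 (Long lines).** *If $d\ge25^{\Omega}$ and $L$ is safe for an FCFS policy, then $2L\le\Omega+\omega_1$.*

*Proof.* Suppose that $2L>\Omega+\omega_1$. We use individual requests only.

A segment of consecutive legs *displays* $M\in\mathbb Z_{\ge0}^m$ if, for each $c$, it has a leg carrying exactly $M_c$ passengers, all of them in coach $c$. Define
$$\psi(M)=\sum_cM_c+\max_cM_c.$$
Every displayed vector satisfies $\psi(M)\le\Omega+\omega_1$.

We prove the following claim by induction on $p$. Given a reachable state and an empty segment of $5^p$ legs, we can present requests inside the segment, keeping the load at most $L$, until it displays a vector $M$ with
$$\psi(M)\ge\max\{p,2x\},$$
where $x$ is the largest load in the segment. Taking $p=\Omega+\omega_1+1\le2\Omega$ then gives a contradiction.

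For $p=0$, take $M=0$. To pass from $p$ to $p+1$, divide the segment into five equal parts $B_1,\dots,B_5$ and apply the claim to each. Let $x$ be the largest load in the five parts.

If the five vectors are not all equal, let $M$ be their coordinatewise maximum. The segment displays $M$. Since $M$ dominates all five vectors and differs from at least one, $\psi(M)\ge\max\{p+1,2x\}$.

Otherwise, all five parts display the same $M$, and $2x\le\psi(M)<2L$. It suffices to raise $\psi$ by 2 while keeping the load at most $x+1$. We leave $B_1$ untouched, so it continues to display every coordinate that we do not raise. Present a request with itinerary $B_2$, and let $c$ be its coach.

If $M_c=x$, then $M_c$ is a largest coordinate. The segment displays $M+e_c$, and $\psi$ has risen by 2.

If $M_c\le x-1$, let $l$ be the leg of $B_4$ that displays $M_c$. Present one request from the first leg of $B_3$ to $l$, and another from $l$ to the last leg of $B_5$. They overlap only on $l$, whose load becomes $M_c+2\le x+1$. There are two outcomes.

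- Both requests go to $c$. Then $l$ shows that $M+2e_c$ is displayed.
- One of them goes to $c'\ne c$. It covers $B_3$ or $B_5$, and that part together with $B_2$ shows that $M+e_c+e_{c'}$ is displayed.

In both outcomes, $\psi$ rises by at least 2. ∎

Lemmas 2 and 3 give the following result.

**Theorem 1.** *For $d\ge25^\Omega$,*
$$\omega_1+\sum_{c\ge2}\big(\lfloor\omega_c/2\rfloor-g+1\big)^+\ \le\ S_{\mathrm{FCFS}}\ \le\ \omega_1+\frac12\sum_{c\ge2}\omega_c.$$
*The first inequality holds for every $d$. If $g=1$ and all coaches have the same even capacity $\omega$, both bounds equal $(m+1)\omega/2$.*

The Shinkansen train studied by Cardonha and Raghunathan has 1,323 seats. On a sufficiently long line, its safe load lies between 709 and 711 for individual requests, and between 634 and 711 for groups of up to six.

Interval graphs are perfect, so individual requests of load $k\omega$ fit into $k$ coaches offline. Since the level policy does not need to know the load, we obtain the following.

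**Corollary 1.** *Suppose intervals are colored online, and each point may lie in at most $\omega$ intervals of each color, where $\omega$ is even. On instances that need $k$ colors offline, an optimal deterministic algorithm uses exactly $2k-1$ colors in the worst case.*

**Remark 1 (Randomized policies).** The proof of Lemma 3 is an adaptive strategy that forces a rejection within some bounded number $N$ of requests. An oblivious adversary can guess each coach uniformly at random, stopping when its guesses become infeasible. With probability at least $m^{-N}$, all guesses are correct until a rejection occurs. By repeating this on disjoint segments, it makes any randomized policy reject with probability tending to 1 as $d\to\infty$, at any integer load above $(\Omega+\omega_1)/2$.

## 5 CRP-FCFS with a Given Number of Legs

We return to equal capacities and set
$$K=\delta d^4,\qquad F=\min\Big\{1,\sqrt{\delta\ln(1+K)}\Big\}.$$

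### 5.1 A Balancing Policy

We assume $F<1$ throughout this subsection.

#### 5.1.1 Description of the Algorithm

If $K\le1$, assign each request to a coach with the fewest passengers having exactly the same itinerary.

If $K>1$, let $b=2^J$ be the largest power of two not exceeding $\max\{1,1/(d\sqrt\delta)\}$. Then $b\le d$. Pad the line with unused legs and divide it into
$$N=\lceil d/b\rceil\le 2d/b\le4\sqrt K$$
*blocks* of $b$ legs each. These blocks have level 0. The halves of a block of level $j$ are blocks of level $j+1$, down to single legs at level $J$. We write $j(B)$ for the level of $B$. The maximal blocks contained in an itinerary $I$ partition it, and we call them its *pieces*.

Set $\eta=F/2$ and $\eta_j=2^{j/2}\eta$. We have $\eta_j\le1/2$ for all $j\le J$. This is clear if $J=0$. If $J\ge1$, then $K\le1/\delta$, so $F^2\le\delta\ln(1+1/\delta)\le\sqrt\delta$, while $b\le1/\sqrt\delta$.

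Let $\theta$ be a probability distribution on coach–leg pairs. For a set $A$ of legs, write $\theta_c(A)$ for the mass of $\{c\}\times A$, and $\theta(A)=\sum_c\theta_c(A)$. For each itinerary $I$, define
$$q_I(\theta)=\sum_{\substack{B\text{ piece of }I\\ j(B)\ge1}}2^{j(B)/2}\theta(B),\qquad H_I(\theta)=\Big(q_I(\theta)-m\min_c\theta_c(I)\Big)^+.$$
Summing over all coaches, blocks, and itineraries, define the convex function
$$G(\theta)=\sum_{c,B}\frac{\theta_c(B)\ln\theta_c(B)}{\eta_{j(B)}}+\sum_IH_I(\theta).$$
The state of the train determines a vector $w$ and a potential $\Phi$:
$$w_{c,l}=\frac1g\Big(y_c(l)-\frac{1+2\eta}{m}Y(l)\Big),\qquad \Phi(w)=\max_\theta\{\langle\theta,w\rangle-G(\theta)\}.$$
The rule assigns each request to a coach that minimizes the resulting potential.

#### 5.1.2 Analysis of the Algorithm

**Lemma 4 (Potential).** *The potential never increases.*

*Proof.* Let $\theta^*$ attain $\Phi(w)$. The entropy terms for single legs force all its entries to be positive.

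Each $H_I$ is the maximum of the linear functions $0$ and $q_I(\theta)-m\theta_c(I)$, $c=1,\dots,m$. By first-order optimality, we can choose for each $I$ a convex combination $\ell_I$ of those that attain this maximum at $\theta^*$, such that for every $\theta$,
$$\langle\theta,w\rangle-G(\theta)=\Phi(w)-\sum_{c,B}\frac{\varphi(\theta_c(B),\theta^*_c(B))}{\eta_{j(B)}}-\sum_I(H_I-\ell_I)(\theta).\tag{1}$$
Here $\varphi(x,x')=x\ln(x/x')-x+x'$. Every term subtracted in (1) is nonnegative.

Let the incoming request have itinerary $I$ and size $ag$, where $0<a\le1$. Assigning it to $c$ adds
$$\kappa_{c'}=a\Big(\mathbf 1[c'=c]-\frac{1+2\eta}m\Big)$$
to $w_{c',l}$ for every coach $c'$ and every $l\in I$.

*Case 1: $q_I(\theta^*)>\theta^*(I)$.* Then $H_I(\theta^*)>0$, so $\ell_I(\theta)=q_I(\theta)-m\sum_{c'}\lambda_{c'}\theta_{c'}(I)$ for a probability vector $\lambda$. Choose $c$ with $\lambda_c\ge1/m$. The vector
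$$\lambda-\frac am e_c+\frac a{m^2}\mathbf 1$$
is also a probability vector, so it defines another linear minorant of $H_I$. This gives
$$(H_I-\ell_I)(\theta)\ge a\big(\theta_c(I)-\theta(I)/m\big)\ge\sum_{c'}\kappa_{c'}\theta_{c'}(I).$$
The last sum is the increase in $\langle\theta,w\rangle$. By (1), assigning the request to $c$ does not increase $\Phi$.

*Case 2: $q_I(\theta^*)\le\theta^*(I)$.* For $x\ge0$ and $\eta_j\kappa\le1$,
$$\kappa x-\frac{\varphi(x,x')}{\eta_j}\le x'\,\frac{e^{\eta_j\kappa}-1}{\eta_j}\le x'(\kappa+\eta_j\kappa^2).$$
Apply this to the pieces of $I$. By (1), the potential increases by at most
$$\sum_{c'}\ \sum_{B\text{ piece of }I}\theta^*_{c'}(B)\big(\kappa_{c'}+\eta_{j(B)}\kappa_{c'}^2\big).$$
For a uniformly random $c$, the mean of $\kappa_{c'}$ is $-2\eta a/m$. The mean of $\kappa_{c'}^2$ is $a^2(m-1+4\eta^2)/m^2\le a/m$. The mean increase is therefore at most
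$$\frac{\eta a}{m}\big(-2\theta^*(I)+\theta^*(I)+q_I(\theta^*)\big)\le0.\qquad∎$$

**Proposition 1.** *If $F<1$, then on every sequence of load at most $m\omega$ the rule maintains*
$$y_c(l)\le Y(l)/m+89\,\omega F\log_2m\qquad\text{for all }c,l.$$

*Proof.* If $K\le1$, each itinerary contributes at most $g$ to $y_c(l)-Y(l)/m$. The total is at most $gd^2=\omega\sqrt{\delta K}\le2\omega F$.

Let $K>1$. A block of level $j\ge1$ is a piece only of itineraries that contain it but do not contain its sibling. There are at most $db2^{-j}$ such itineraries. Since $H_I\le q_I$ and the entropy terms are nonpositive,
$$G\le\sum_{j=1}^Jdb\,2^{-j/2}\le3/\sqrt\delta.$$
In the other direction,
$$-G\le\sum_{j=0}^J\frac{\ln(mN2^j)}{\eta_j}\le\frac{12\ln(mN)}\eta.$$
Lemma 4 gives $\Phi(w)\le\Phi(0)$. Taking $\theta$ to be a point mass, we obtain
$$w_{c,l}\le12\ln(mN)/\eta+3/\sqrt\delta.$$
Now $\ln(mN)\le3.5\ln(1+K)\log_2m$ and $\ln(1+K)=F^2/\delta\ge\ln2$. Hence $g\,w_{c,l}\le(84\log_2m+4)\omega F$. Finally, $2\eta Y(l)/m\le\omega F$. ∎

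### 5.2 Forcing an Imbalance

Let $\rho=\lfloor m/2\rfloor/m\in[1/3,1/2]$, and define the *imbalance*
$$z(l)=\sum_{c\le\lfloor m/2\rfloor}y_c(l)-\rho Y(l).$$
A request of size $g$ and itinerary $I$ adds $\kappa\mathbf 1_I$ to $z$, for some $\kappa$ with $|\kappa|\ge g/3$.

**Lemma 5 (Imbalance).** *Let $R,s\ge1$ be integers and $k=s(s+1)$. Consider a leg $o$, the $3(s+1)$ legs before it, and the $3^Rs$ legs after it. Against any rule, some sequence of at most $Rk^2$ requests of size $g$, all containing $o$ and confined to these legs, yields*
$$|z(o)-z(l)|\ge Rkg/72$$
*for one of these legs $l$.*

*Proof.* Let $\mu$ be the uniform distribution on the $3(s+1)$ legs before $o$. For a distribution $\nu$ on the $3^Rs$ legs after $o$, define
$$h_t(\nu)=\max\ \langle\nu-\mu,z\rangle,$$
where $z$ ranges over the outcomes of all sequences of at most $t$ permitted requests. Then $h_0=0$, and $h_t(\nu)$ is convex in $\nu$ and nondecreasing in $t$.

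We let $\nu$ evolve at random over $R$ phases of $k^2$ rounds each. A phase starts with $\nu$ uniform on a *window* of consecutive legs whose length is a multiple of $3s$. The first window consists of all $3^Rs$ legs.

For integers $|x|\le k$, let $\nu_x$ give the three thirds of the window the masses
$$\frac{k+x}{3k},\qquad\frac13,\qquad\frac{k-x}{3k},$$
uniformly within each third. The phase starts at $\nu_0$.

Given $|x|<k$, choose $j\in\{0,\dots,s-1\}$ so that $i=(k+x+j(s+1))/s$ is an integer. Then $0\le i\le3(s+1)$. Let the itinerary $I_x$ begin $i$ legs before $o$ and end after a fraction $j/s$ of the middle third of the window. We have
$$\nu_x(I_x)=\frac{k+x}{3k}+\frac j{3s}=\frac i{3(s+1)}=\mu(I_x),\qquad \nu_{x\pm1}(I_x)-\mu(I_x)=\pm\frac1{3k}.$$

Take a sequence attaining $h_t(\nu_x)$ and append a request for $I_x$, which adds $\kappa\mathbf 1_{I_x}$ to $z$. For the neighbor $\nu_{x\pm1}$ whose sign agrees with that of $\kappa$, use the extended sequence. For the other neighbor, use the original sequence. This gives
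$$\tfrac12\big(h_{t+1}(\nu_{x+1})+h_{t+1}(\nu_{x-1})\big)\ge h_t(\nu_x)+\frac g{18k}.\tag{2}$$

During the phase, let $x$ perform a simple random walk that stops at $\pm k$. The expected number of moves equals the final value of $\mathbb E[x^2]$, so it is at least $k^2\Pr[\text{stopped}]$. It is also at least $k^2\Pr[\text{not stopped}]$, and hence at least $k^2/2$. By (2), the phase raises $\mathbb E[h_t(\nu)]$ by at least $kg/36$.

At the end of the phase, choose one third of the window with probability equal to its mass. Make it the new window, and let $\nu$ be uniform on it. By convexity, $\mathbb E[h_t(\nu)]$ does not decrease.

After $R$ phases, some $\nu$ and some outcome $z$ satisfy $\langle\nu-\mu,z\rangle\ge Rkg/36$. Thus two of the legs differ in imbalance by at least $Rkg/36$, and one of them differs from $o$ by at least half as much. ∎

### 5.3 From Imbalance to Lost Capacity

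Fix a policy for which $L=m\omega-W$ is safe. All requests added in Lemmas 6 and 7 are individual.

**Lemma 6 (Level legs).** *In a reachable state, $|z(l)|\le W$ whenever $Y(l)=L$. Moreover, if $Y(l)=Y(l')$ and no leg between $l$ and $l'$ has a larger load, then $|z(l)-z(l')|\le W$.*

*Proof.* If $Y(l)=L$, the capacities of the two sets of coaches give $-(1-\rho)W\le z(l)\le\rho W$. For the second claim, append $L-Y(l)$ requests from $l$ to $l'$. Both legs reach load $L$, and $z(l)-z(l')$ is unchanged. ∎

A *step with room $t$* consists of legs $p<p'$ and a run of $2t$ empty legs after $p'$, such that $Y$ is nonincreasing from $p$ to the end of the run. We also allow the mirror image of this configuration. The step has *height* $\Delta=Y(p)-Y(p')$ and *skew* $\zeta=z(p)-z(p')$.

**Lemma 7 (Steps).** *In a reachable state, every step with room $t\ge1$ and height $\Delta\le L/2$ satisfies*
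$$|\zeta|\le\max\{16W,\ (2/3)^t(\Delta+W)\}.$$

*Proof.* Suppose $|\zeta|>16W$. Lemma 6 implies $\Delta>0$. Let $v'<v$ be the last two legs of the empty run, and set $u=\lfloor L/\Delta\rfloor\ge2$.

Perform $u$ rounds. In each, add $\Delta$ requests for leg $v$ alone, followed by $\Delta$ requests for leg $v'$ alone. At the start and end of every round, Lemma 6 gives $|z(v)-z(v')|\le W$.

Halfway through a round, $Y(v)-Y(v')=\Delta$. Consider a hypothetical continuation that equalizes $Y(p')$ and $Y(v')$ by adding requests for $[p,p']$ or for $[v',v]$. It keeps the load at most $L$ and changes neither $\zeta$ nor $z(v)-z(v')$. After it, Lemma 6 applies both to $p',v'$ and to $p,v$. Therefore
$$|z(v)-z(v')-\zeta|\le2W.$$
It follows that each actual round changes $z(v)$ by an amount within $3W$ of $\zeta$. After the $u$ rounds,
$$|z(v')|\ge u(|\zeta|-3W)-W.$$

Now fill leg $v$ to load $L$, so that $|z(v)|\le W$. The legs $v,v'$ and the rest of the empty run form a mirrored step with room $t-1$ and height $L-u\Delta<\Delta$. Its skew $\zeta'$ satisfies
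$$|\zeta'|\ge u(|\zeta|-3W)-2W\ge2|\zeta|-8W\ge\tfrac32|\zeta|.$$
Also $|\zeta'|\le\Delta+W$, because fewer than $\Delta$ requests were added after the last round.

The new step again has height at most $L/2$ and absolute skew above $16W$. Performing the construction $t$ times gives $(3/2)^t|\zeta|\le\Delta+W$. ∎

**Theorem 2.** *There is an absolute constant $C_1>0$ such that, for $m\ge2$, $d\ge63$, and $\delta\le1/8$,*
$$C_1\,\omega F\ \le\ m\omega-S_{\mathrm{FCFS}}\ \le\ 90\,m\,\omega F\log_2m.$$
*In particular, for fixed $m$, the fraction of capacity lost is $\Theta(F)$.*

*Proof.* The upper bound is trivial if $F=1$. Otherwise it follows from Proposition 1, since rounding the load down to an integer costs at most $1\le m\omega F$.

For the lower bound, let $L=S_{\mathrm{FCFS}}\ge\omega$ and $W=m\omega-L$. Put $T_0=1/(8\delta)\ge1$ and $d_0=d/63\ge1$. Suppose the positive integers $R,s$ satisfy
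$$Rs^4\le T_0,\qquad 3^{R-1}s\le d_0.\tag{3}$$
Apply Lemma 5, leaving $26s$ empty legs on each side. This uses $3^Rs+55s+4\le21\cdot3^Rs\le d$ legs. The load is at most $Rk^2g\le4Rs^4g\le L/2$.

All requests contain $o$, so we obtain a step with room $13s$, skew $|\zeta|\ge Rkg/72$, and height $\Delta\le72k|\zeta|$. Since $(3/2)^{13s}>194^s>72k+1$, Lemma 7 rules out $|\zeta|>16W$. Hence
$$W\ge Rs^2g/1152.$$

It remains to choose $R$ and $s$. Let $X=d_0^4/T_0$. If $X\le1$, take $R=1$ and $s=\lfloor d_0\rfloor$, so that $Rs^2\ge\sqrt{T_0X}/4$. If $X>1$, take
$$R=\big\lfloor\min\{T_0,\,1+\log_{81}X\}\big\rfloor,\qquad s=\big\lfloor(T_0/R)^{1/4}\big\rfloor,$$
so that $Rs^2\ge\sqrt{T_0R}/4$. In both cases (3) holds, and
$$Rs^2\ge\tfrac1{12}\min\Big\{T_0,\sqrt{T_0\ln(1+X)}\Big\}.$$
Finally, $X=\gamma K$ with $\gamma=8/63^4$, and $\ln(1+\gamma K)\ge\gamma\ln(1+K)$. Thus $Rs^2g$ is at least an absolute constant times $\omega F$. ∎

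For fixed $m$, the number of lost seats therefore grows like $gd^2$ until $d$ is about $\delta^{-1/4}$. It then grows only as the square root of a logarithm. It becomes a constant fraction of the train when $\ln d$ is of order $1/\delta$.

**Corollary 2.** *Let $d\ge63$ and $T\ge8$. Suppose intervals on $d$ points arrive online, and each point lies in at most $T$ of them. The optimal worst-case discrepancy of a deterministic two-coloring algorithm that knows $d$ and $T$ is*
$$\Theta\Big(\min\Big\{T,\sqrt{T\ln(1+d^4/T)}\Big\}\Big).$$
*The lower bound needs at most $T$ intervals in total.*

*Proof.* Take $m=2$, $g=1$, and $\omega=T$, so that the discrepancy at $l$ is $2|z(l)|$. The upper bound is trivial if $F=1$ and follows from Proposition 1 otherwise. The lower bound is Lemma 5 with the above choice of $R$ and $s$. ∎

## 6 CRP with Strict FCFS Constraints

Under SFCFS, we need to partition a known family of requests among the coaches. We first split it in two. Fix $\rho\in[1/3,2/3]$. The *error* of a subfamily on a leg is its load minus $\rho$ times the load of the whole family.

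**Lemma 8 (One-sided splits).** *Consider at most $N$ requests, each of size at most $a$, and let $E=3a\log_2(2N)$. Some subfamily has error in $[0,8E]$ on every leg, and some subfamily has error in $[-8E,0]$ on every leg.*

*Proof.* We first obtain error in $[-E,E]$. Start with the fractional solution $x_r=\rho$, and suppose that $k$ variables are currently fractional. List the $2k$ boarding and alighting events of these requests in their order along the line. Their contribution to any leg is a prefix sum of the corresponding terms $\pm n(r)x_r$.

Group the events into $\lfloor k/2\rfloor$ consecutive quadruples, with at most two left over. Move to a vertex of the polytope in $[0,1]^k$ on which the sum of each quadruple is unchanged. At most $\lfloor k/2\rfloor$ variables remain fractional, and each prefix sum changes by at most $3a$. The solution is integral after at most $\log_2(2N)$ rounds.

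To control the sign, take an inclusion-minimal subfamily $\mathcal Q$ whose load on each leg $l$ is at least $\min\{Y(l),3E\}$. By minimality, each member of $\mathcal Q$ contains a leg where $\mathcal Q$ has load below $3E+a$. By Lemma 1, $\mathcal Q$ has load at most $6E+2a\le7E$.

Split the requests outside $\mathcal Q$ with error in $[-E,E]$. On every leg that they use, $\mathcal Q$ has load at least $3E$. Including all of $\mathcal Q$ therefore gives error in $[0,8E]$, and including none of it gives error in $[-8E,0]$. ∎

**Lemma 9 (Bounded depth).** *If all sizes are at most $a$ and each leg lies in at most $D$ requests, then some subfamily has absolute error at most $48a\log_2(2D(2D+1))$ on every leg.*

*Proof.* We build sets of marked legs $\emptyset=V_0\subseteq V_1\subseteq\cdots$. A *gap* of $V_k$ is a maximal run of legs outside it. Let $\mathcal F_0=\emptyset$, and let $\mathcal F_k$ contain the requests that meet $V_k$ but not $V_{k-1}$.

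To obtain $V_{k+1}$ from $V_k$, add the first and last legs of all requests in $\mathcal F_k$, and one leg from each gap of $V_k$. Eventually every leg is marked, so the families $\mathcal F_k$ partition the requests.

Each request of $\mathcal F_k$ lies inside a gap $\Gamma$ of $V_{k-1}$. Call those inside the same gap a *cluster*. Clusters have two properties.

1. *A cluster has at most $D(2D+1)$ requests.* A request of $\mathcal F_{k-1}$ is not contained in $\Gamma$. It thus has at most one end leg in $\Gamma$, and if it has one, it contains the first or the last leg of $\Gamma$. Hence $|V_k\cap\Gamma|\le2D+1$, and every request of the cluster contains one of these legs.
2. *A request of $\mathcal F_j$ with $j\le k-2$ either contains $\Gamma$ or avoids it.* This holds because both of its end legs belong to $V_{k-1}$.

Let $E=3a\log_2(2D(2D+1))$. Process the even values of $k$ in increasing order. By the second property, the error accumulated so far is constant on the gap of each new cluster. Use Lemma 8 to split that cluster with error of the opposite sign. Clusters with the same $k$ lie in disjoint gaps, so the accumulated error stays in $[-8E,8E]$.

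Process the odd values of $k$ separately in the same way. The total error is at most $16E$ in absolute value. ∎

**Theorem 3.** *There is an absolute constant $C_2$ such that, for all $m$, $d$, and $g\le\omega$,*
$$S_{\mathrm{SFCFS}}\ge m\omega\big(1-C_2\,\delta\ln(2/\delta)\big).$$

*Proof.* Consider a family of load at most $k\omega$ that must be distributed among $k\ge2$ coaches. For each $i\ge0$, apply Lemma 9 with $\rho=\lfloor k/2\rfloor/k$ to the requests with sizes in $(2^{-i-1}g,2^{-i}g]$. Each leg lies in at most $2^{i+1}k/\delta$ of these requests. The total error is at most
$$\sum_{i\ge0}O\big(2^{-i}g\ln(2^{i+1}k/\delta)\big)=O\big(g\ln(2k/\delta)\big).$$

Send the chosen requests to $\lfloor k/2\rfloor$ coaches and the others to the remaining coaches, and recurse. Each split raises the average load per coach on any leg by $O(g\ln(2k/\delta)/k)$. Along a branch of the recursion, each value of $k$ is at most two thirds of the previous one. These increases therefore sum to $O(g\ln(2/\delta))$.

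If the initial load is at most $m(\omega-Cg\ln(2/\delta))$ for a large enough constant $C$, the average never exceeds $\omega$. This justifies the load assumption at every split and makes the final assignment feasible. Enlarging the constant absorbs the rounding to an integer load. ∎

The bound cannot be improved by more than its logarithmic factor. If $\omega\equiv-1\pmod g$, then $m\lfloor\omega/g\rfloor+1$ groups of size $g$ on one leg cannot all be seated, so at least $(m-1)(g-1)$ seats are lost.

## 7 Conclusions and Future Work

The two fairness rules offer different worst-case guarantees. With delayed assignments and small groups, almost every seat can be promised on a line of any length. With immediate assignments, the guarantee decreases with the number of legs, down to about one full coach plus half of each other coach. This supports the case for SFCFS made by Cardonha and Raghunathan on grounds other than revenue. Our results concern worst-case sequences, and the constants in Theorems 2 and 3 are not tuned for short lines such as their four-leg example.

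Three questions remain open. Theorem 1 leaves an additive gap for odd capacities and for groups. The bounds of Theorem 2 do not match when the number of coaches grows. Finally, we have not determined whether the logarithm in Theorem 3 is necessary.
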